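# Problem-Dependent Minimax Regret in Episodic MDPs with Full Information by Chaining with Boxes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online learning in episodic Markov decision processes (MDPs) with known transitions, where an oblivious adversary picks bounded losses and each loss function is revealed at the end of its episode. Zimin and Neu bounded the regret in terms of the size of the MDP and asked for problem-dependent lower bounds. We give such a bound, and a nearly matching algorithm, for this feedback model. For every finite MDP with at least two actions per state, the minimax regret after $T$ episodes is $\sqrt T\,\sup_\nu\sum_{l}\mathbb E\sqrt{1+\min\{T,\boldsymbol\imath_l^+\}}$ up to a factor $O(\sqrt{\log\log|\mathcal X||\mathcal A|})$. Here $\boldsymbol\imath_l$ is the information density between a policy drawn from $\nu$ and the state-action pair at step $l$.

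This follows from a theorem on online linear optimization over any bounded convex set of measures, stated through a chaining functional in which boxes replace nets. On infinite spaces the gap is $O(\sqrt{\log T})$, and sublinear regret is possible exactly for uniformly integrable sets. Both gaps are unavoidable for this functional. In finite dimension the gap disappears if the horizon is replaced by a budget, of at least logarithmic size, on the squared losses of each coordinate. The minimax regret is then determined up to universal constants.

## 1 Introduction

In an episodic MDP with changing losses, a learner repeatedly chooses a policy and tries to do as well as the best fixed policy in hindsight. Following Even-Dar et al. [6] and Neu et al. [13], Zimin and Neu [20] studied this problem with known transitions. They treated it as online linear optimization over occupancy measures. For their algorithm O-REPS they stated a full-information regret bound of order $L\sqrt{T\log(|\mathcal X||\mathcal A|/L)}$, where $L$ is the episode length. They left open the task of finding a *problem-dependent* lower bound, and pointed out that the question concerns online linear optimization as a whole.

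The bound of O-REPS counts states and ignores how far the learner can influence them. The elementary lower bound for a given MDP is only $L\sqrt T$. The two can differ by a factor $\sqrt L$ when the state space is exponentially large, and the upper bound says nothing when it is infinite.

General theory offers an implicit answer. The minimax regret is within a constant factor of the sequential Rademacher complexity [14], but this is itself a supremum over $T$-round adversaries. Nearly optimal regularizers exist [17] and can be computed in time exponential in the dimension [7]. These results do not say which property of the transitions makes an MDP hard.

In this paper we identify that property. We approximate the decision set by a growing chain of boxes and define a functional $\gamma$ modeled on Talagrand's generic chaining [19]. Our results are the following.

- For every bounded convex decision set and every $T$, the minimax regret is $\sqrt T\gamma$ up to a factor $O(\sqrt{1+\min\{\log T,\log\log d\}})$, where $d$ is the dimension (Theorem 1). This factor cannot be reduced (Theorem 3).
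- Suppose instead that $d$ is finite and each coordinate has its own budget, at least $4\log_2d$, for its sum of squared losses. Then $\gamma$ gives the minimax regret up to universal constants. So does a one-shot problem with arbitrarily dependent Gaussian losses (Theorem 2).
- For MDPs, $\gamma$ measures how much a state-action pair reveals about the policy (Corollary 1). On infinite spaces it characterizes learnability (Corollary 2).

The upper bounds come from a variant of O-REPS with one learning rate per box. The lower bounds come from a knockout tournament among random policies. A duality argument connects the two.

We use the following conventions. Random variables are set in boldface. The letters $c,C$ denote positive universal constants, and $\lesssim,\gtrsim,\asymp$ hide such constants. Throughout, $k_j=2^{2^j}$, so that $k_0=2$ and $k_{j+1}=k_j^2$.

## 2 Problem definition

An episodic MDP has a state space $\mathcal X$ divided into layers $\mathcal X_0=\{x_0\},\mathcal X_1,\dots,\mathcal X_L$ and an action space $\mathcal A$. A known transition function leads from each layer to the next. The available actions may depend on the state. Let $\mathcal Z$ be the set of state-action pairs in layers $0,\dots,L-1$. Figure 1 gives the protocol. No losses are observed while an episode is running.

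---
**For episodes** $t=1,\dots,T$:

1. The learner chooses a policy, possibly at random.
2. The policy is run from $x_0$, and the learner suffers the sum of $\ell_t$ along the trajectory.
3. The whole function $\ell_t:\mathcal Z\to[-1,1]$ is revealed.

---
Figure 1: The full-information protocol. The sequence $(\ell_t)$ is fixed in advance.

The occupancy measure $q^\pi$ of a policy $\pi$ is the sum over layers of the laws of its state-action pairs. It has mass $L$, and the expected loss of $\pi$ is $\langle q^\pi,\ell_t\rangle=\int\ell_t\,dq^\pi$. Restricting the losses to $[0,1]$ would simply halve the minimax regret.

We work in a more general setting. Let $\mathcal Z$ be a measurable space with $d\ge2$ points, where $d=\infty$ is allowed. Let $Q$ be a nonempty convex set of finite signed measures on $\mathcal Z$, bounded in the total variation norm $\|\cdot\|$. For finite $d$ this is any bounded convex subset of $\mathbb R^d$ with the $\ell_1$ norm. For an MDP, $Q$ is the set of occupancy measures, or the convex hull of those of a policy class. The learner picks $\mathbf q_t\in Q$, and the minimax regret is

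$$\mathfrak R_T(Q)=\inf_{\text{learners}}\ \sup_{|\ell_t|\le1}\ \sup_{q\in Q}\ \mathbb E\sum_{t=1}^T\langle\mathbf q_t-q,\ell_t\rangle .$$

For a function $V$ on $\mathcal Z$, we define $\mathfrak R(Q,V)$ in the same way, except that the number of episodes is arbitrary and the losses must also satisfy $\sum_t\ell_t(z)^2\le V(z)$ for all $z$. Neither quantity changes when $Q$ is replaced by $-Q$.

A *box* is a set $B=[\underline q,\overline q]=\{q:\underline q\le q\le\overline q\}$ with $\underline q\le\overline q$. Its width and its distance from $q$ are

$$\operatorname{width}(B)=\|\overline q-\underline q\|,\qquad\operatorname{dist}(q,B)=\|(q-\overline q)^+\|+\|(\underline q-q)^+\|.$$

Maxima, minima and positive parts of measures are taken pointwise on densities. A *chain* $\mathcal B$ is a sequence of boxes $B_0\subseteq\dots\subseteq B_J$ in which $B_0$ is a single point. We set

$$\operatorname{cost}(\mathcal B,Q)=\sup_{q\in Q}\sum_{j=0}^J2^{j/2}\Big(\operatorname{dist}(q,B_j)+\frac{\operatorname{width}(B_j)}{k_j}\Big),\qquad\gamma_J(Q)=\inf_{\mathcal B}\operatorname{cost}(\mathcal B,Q),$$

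and $\gamma_\infty=\sup_J\gamma_J$.

A *prior* $\nu$ is a finitely supported distribution on $Q$. For independent $\mathbf q_1,\mathbf q_2,\ldots\sim\nu$, let

$$a_j(\nu)=\frac1{k_j}\,\mathbb E\Big\|\max_{i\le k_j}\mathbf q_i-\min_{i\le k_j}\mathbf q_i\Big\|.$$

For probability measures this is, up to $1/k_j$, the best probability of guessing which of $k_j$ random measures produced a given sample. Finally, define

$$\Gamma_J(Q)=\sup_\nu\sum_{j=0}^J2^{j/2}a_j(\nu),\qquad\Lambda_J(Q)=\sup_\nu\Big(\sum_{j=0}^J2^ja_j(\nu)^2\Big)^{1/2}.$$

Uniform priors on two points show that

$$\operatorname{diam}(Q)\le4\Lambda_J(Q)\le4\Gamma_J(Q).\tag{1}$$

## 3 The algorithm: Box-REPS

Box-REPS has three inputs:

- a chain $B_j=[\underline q_j,\overline q_j]$, $j=0,\dots,J$;
- a bounded function $V\ge2^J$, which is the constant $T$ in the fixed-horizon game;
- a tolerance $\varepsilon\ge\sup_{q\in Q}\operatorname{dist}(q,B_J)$, which must be positive unless $Q$ is compact.

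The algorithm keeps weights on the shells between consecutive boxes. Let $\rho$ be the measure on triples $(z,j,\sigma)\in\mathcal Z\times\{1,\dots,J\}\times\{\pm1\}$ that equals $\overline q_j-\overline q_{j-1}$ on the copy $(j,+1)$ of $\mathcal Z$ and $\underline q_{j-1}-\underline q_j$ on the copy $(j,-1)$. A *weight function* $u$ has values $u(z,j,\sigma)\in[1/k_j,\,1+1/k_j]$. It represents the measure $q[u]$ given by

$$\langle q[u],\ell\rangle=\langle\overline q_0,\ell\rangle+\int\sigma\,(u-1/k_j)\,\ell(z)\,d\rho .$$

Let $\mathcal U$ be the set of weight functions with $\operatorname{dist}(q[u],Q)\le\varepsilon$. Define learning rates and a weighted relative entropy by

$$\eta(z,j)=\frac12\sqrt{\frac{2^j}{V(z)}}\le\frac12,\qquad D(u\|u')=\int\frac1\eta\Big(u\ln\frac u{u'}-u+u'\Big)d\rho .$$

Box-REPS starts from $\tilde u_1=1/k_j$. In episode $t$ it computes

$$u_t=\arg\min_{u\in\mathcal U}D(u\|\tilde u_t)$$

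and plays any $q_t\in Q$ with $\|q_t-q[u_t]\|\le2\varepsilon$. After observing $\ell_t$, it sets $\tilde u_{t+1}=u_t\,(1-\eta\sigma\ell_t)$.

The set $\mathcal U$ is convex, closed and bounded in $L^2(\rho)$, and the proof of Lemma 1 shows that it is nonempty. The objective is convex and continuous, so the minimum exists. All weights are bounded above and away from zero. First-order optimality therefore gives $\int\eta^{-1}(u-u_t)\ln(u_t/\tilde u_t)\,d\rho\ge0$ for $u\in\mathcal U$, and hence

$$D(u\|u_t)\le D(u\|\tilde u_t)\qquad\text{for all }u\in\mathcal U.\tag{2}$$

It remains to choose the chain. The next proposition builds a good one from a nearly optimal prior.

**Proposition 1.** *Let $\beta_0,\dots,\beta_J\ge0$, $F(\nu)=\sum_j\beta_ja_j(\nu)$ and $F^*=\sup_\nu F(\nu)$. Then*

$$F^*\le\inf_{\mathcal B}\sup_{q\in Q}\sum_{j=0}^J\beta_j\Big(\operatorname{dist}(q,B_j)+\frac{\operatorname{width}(B_j)}{k_j}\Big)\le3F^*.$$

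*In particular, $\Gamma_J\le\gamma_J\le3\Gamma_J$. The upper bound is obtained, in the limit $F(\nu)\to F^*$, from the chains*

$$B_j=\Big[\mathbb E\min_{i<k_j}\mathbf q_i,\ \mathbb E\max_{i<k_j}\mathbf q_i\Big].\tag{3}$$

*Proof.* For any box $B$ we have $\|\max_iq_i-\min_iq_i\|\le\operatorname{width}(B)+\sum_i\operatorname{dist}(q_i,B)$. Thus

$$a_j(\nu)\le\mathbb E\operatorname{dist}(\mathbf q_1,B)+\operatorname{width}(B)/k_j,\tag{4}$$

which gives the left inequality.

For the right inequality, take $\nu$ with $F(\nu)\ge F^*-\delta^2$, where $0<\delta\le1$. Fix $q\in Q$ and let $f(\alpha)=F((1-\alpha)\nu+\alpha\delta_q)$, where $\delta_q$ is the point mass at $q$. This is a polynomial, and $|f''|\le K$ on $[0,1]$ for some $K$ depending only on $J$, $\beta$ and $\sup_{q\in Q}\|q\|$. Since $f(\delta)\le f(0)+\delta^2$, we get $f'(0)\le(1+K)\delta$.

Let $\mathbf H_j$ be the smallest box containing $\mathbf q_1,\dots,\mathbf q_{k_j-1}$. Adding a point to a box increases its width by the distance of that point from the box. Therefore

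$$f'(0)=\sum_j\beta_j\Big(\mathbb E\operatorname{dist}(q,\mathbf H_j)-\mathbb E\operatorname{dist}(\mathbf q_{k_j},\mathbf H_j)\Big).$$

Among $k$ real numbers, at most two lie outside the interval spanned by the others, each by at most the range of all $k$. By exchangeability, $\mathbb E\operatorname{dist}(\mathbf q_{k_j},\mathbf H_j)\le2a_j(\nu)$. Hence

$$\sum_j\beta_j\,\mathbb E\operatorname{dist}(q,\mathbf H_j)\le2F^*+(1+K)\delta .$$

The boxes (3) are nested, and $B_0$ is the single point $\mathbb E\mathbf q_1$. They satisfy $\operatorname{width}(B_j)\le k_ja_j(\nu)$. By Jensen's inequality, $\operatorname{dist}(q,B_j)\le\mathbb E\operatorname{dist}(q,\mathbf H_j)$. The sum in the proposition is thus at most $3F^*+(1+K)\delta$ for every $q$. $\square$

## 4 Analysis

Our main result holds for every decision set and every horizon.

**Theorem 1.** *Let $J=\lfloor\log_2T\rfloor$ and $\kappa=1+\min\{\log_2T,\log_2\log_2d\}$. Then*

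$$\frac{c}{\sqrt\kappa}\sqrt T\,\gamma_J(Q)\ \le\ \frac1{12}\sqrt T\,\Lambda_J(Q)\ \le\ \mathfrak R_T(Q)\ \le\ 8\sqrt T\,\gamma_J(Q).$$

*The upper bound is achieved by Box-REPS.*

The proof uses one lemma about the learner and one about the adversary. We write $\sqrt VQ$ and $\sqrt V\mathcal B$ for the images under pointwise multiplication by $\sqrt V$.

**Lemma 1.** *If $|\ell_t|\le1$ and $\sum_{t\le T}\ell_t^2\le V$ pointwise, the regret of Box-REPS is at most $3.6\operatorname{cost}(\sqrt V\mathcal B,\sqrt VQ)+3T\varepsilon$.*

*Proof.* Fix $q\in Q$ and let $q^{(j)}$ be $q$ clipped to $B_j$. There are functions $y(\cdot,j,\pm1)$ with values in $[0,1]$ such that

$$(q^{(j)}-q^{(j-1)})^+=y(\cdot,j,+1)(\overline q_j-\overline q_{j-1}),\qquad(q^{(j-1)}-q^{(j)})^+=y(\cdot,j,-1)(\underline q_{j-1}-\underline q_j).$$

The weight function $u=y+1/k_j$ has $q[u]=q^{(J)}$, which is within $\varepsilon$ of $q$. So $u\in\mathcal U$.

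By (2) and the inequality $-\ln(1-s)\le s+s^2$ for $|s|\le1/2$,

$$D(u\|u_{t+1})-D(u\|u_t)\le\int\Big(-\frac u\eta\ln(1-\eta\sigma\ell_t)-u_t\sigma\ell_t\Big)d\rho\le\langle q[u]-q[u_t],\ell_t\rangle+\int\eta u\ell_t^2\,d\rho .$$

For $j\ge1$ we also have $(y+1/k_j)\ln(1+k_jy)-y\le y\ln(1+k_j)\le2^jy$. Hence $D(u\|u_1)\le D(u\|\tilde u_1)\le\int2^jy/\eta\,d\rho$. Summing over $t$ gives

$$\sum_t\langle q[u_t]-q[u],\ell_t\rangle\le\int\Big(\frac{2^jy}\eta+\eta Vu\Big)d\rho=\int2^{j/2}\sqrt V\Big(\frac52y+\frac1{2k_j}\Big)d\rho .$$

On the two copies with index $j$, the integral of $\sqrt Vy$ is at most $\operatorname{dist}(\sqrt Vq,\sqrt VB_{j-1})$, and the integral of $\sqrt V$ is at most $\operatorname{width}(\sqrt VB_j)$. The right-hand side is therefore at most $\frac52\sqrt2<3.6$ times the cost. Replacing $q[u_t]$ by $q_t$ and $q[u]$ by $q$ adds at most $3\varepsilon$ per episode. $\square$

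We now describe the adversary. It draws $k_J$ *entrants* $\mathbf q_i\sim\nu$ independently and runs a knockout tournament among them. We identify the entrants with their densities with respect to a measure dominating the support of $\nu$. Integrals over $z$ refer to that measure.

In every episode, each entrant receives an independent fair sign, whether or not it has been eliminated. In each *round*, the survivors are paired uniformly at random. The member of a pair with the larger sum of signs during the round survives, and ties are broken by a coin. The results are thus independent of the measures $\mathbf q_i$.

The rounds are grouped into *phases* $j=J,J-1,\dots,0$. Phase $j$ starts with $k_j$ survivors and has $r_j$ rounds of $b_j\ge0$ episodes each, where $r_0=1$ and $r_j=2^{j-1}$ for $j\ge1$.

At the start of phase $j$, each $z$ is given a *patron* $\mathbf i_j(z)$ among the survivors and an *amplitude* $\boldsymbol\alpha_j(z)\in[0,1]$. These may depend on the entrants, on earlier phases and on auxiliary randomness. During the phase, the loss at $z$ is $-\boldsymbol\alpha_j(z)$ times the current sign of its patron.

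Let $\boldsymbol\Delta_j(z)$ be the patron's density at $z$ minus the average density of the other $k_j-1$ survivors. Put $G_j=k_j^{-1}\,\mathbb E\int\boldsymbol\alpha_j\boldsymbol\Delta_j$.

**Lemma 2.** *If all $G_j\ge0$, every learner has expected regret at least $\frac12\sum_jr_j\sqrt{b_j}\,G_j$ against this adversary.*

*Proof.* The losses do not depend on the learner, and each has mean zero given the past. The learner's expected loss is therefore zero. We compare it with the loss of the overall winner $\mathbf w$.

Condition on everything up to the start of phase $j$, and fix a round of that phase. Let $\mathbf S_i$ be the sum of the signs of entrant $i$ in this round. Let $m_j$ be the expected maximum of two independent sums of $b_j$ signs. This is half the mean absolute value of a sum of $2b_j$ signs. A sum of $n$ signs has mean absolute value at least $\sqrt{n/2}$ [18], so $m_j\ge\sqrt{b_j}/2$.

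Each of the $k_j$ survivors $i$ wins the tournament with probability $1/k_j$. Given that it does, it won its match in the fixed round. Hence $\mathbb E[\mathbf S_i\mathbb I\{\mathbf w=i\}]=m_j/k_j$. By symmetry and $\mathbb E\mathbf S_i=0$, every other survivor $i'$ has

$$\mathbb E[\mathbf S_i\mathbb I\{\mathbf w=i'\}]=-\frac{m_j}{k_j(k_j-1)}.$$

It follows that $\mathbb E[\mathbf q_{\mathbf w}(z)\mathbf S_{\mathbf i_j(z)}]=m_j\boldsymbol\Delta_j(z)/k_j$. After removing the conditioning, the winner's expected loss in the round is $-m_jG_j$. Summing over rounds finishes the proof. $\square$

*Proof of Theorem 1.* We may assume that $Q$ has more than one point, so that $\gamma_J>0$. For the upper bound, take a chain of cost $\gamma'$ close to $\gamma_J$. Apply Lemma 1 with $V=T$ and $\varepsilon=2^{-J/2}\gamma'$. Since $2^J>T/2$, the regret is at most $(3.6+3\sqrt2)\sqrt T\gamma'$, and $3.6+3\sqrt2<8$.

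For the middle inequality, fix $\nu$ and write $a_j=a_j^++a_j^-$, where

$$a_j^+=\frac1{k_j}\Big\|\mathbb E\max_{i\le k_j}\mathbf q_i-\mathbb E\mathbf q_1\Big\|$$

and $a_j^-$ is defined likewise with the minimum. Replacing $Q$ by $-Q$ exchanges the two parts. As $r_j\ge2^{j-1}$, we may assume that

$$N^2:=\sum_jr_j(a_j^+)^2\ge\frac18\sum_j2^ja_j^2>0 .$$

Use amplitude $1$, and let the patron of $z$ be a survivor with the largest density at $z$. The survivors are independent draws from $\nu$, so $G_j\ge a_j^+$. Choose $b_j=\lceil T(a_j^+)^2/N^2\rceil$. The tournament lasts at most $T+\sum_jr_j=T+2^J\le2T$ episodes, and we pad it with zero losses. Lemma 2 gives $\mathfrak R_{2T}\ge\sqrt TN/2$. Restarting a learner shows that $\mathfrak R_{2T}\le2\mathfrak R_T$. Since $4\sqrt8<12$, the middle inequality follows.

For the first inequality, it suffices by Proposition 1 to show $\Gamma_J\lesssim\sqrt\kappa\,\Lambda_J$. Cauchy–Schwarz gives $\Gamma_J\le\sqrt{J+1}\,\Lambda_J$. For finite $d$, let $J_d$ be the least $j$ with $k_j\ge d^2$, so that $2^{J_d}<4\log_2d$. For $j\ge J_d$,

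$$a_j(\nu)\le d\operatorname{diam}(Q)/k_j\le\operatorname{diam}(Q)/\sqrt{k_j}.$$

By (1), these terms contribute $O(\Lambda_J)$ to $\Gamma_J$. The other terms contribute at most $\sqrt{J_d}\,\Lambda_J$. $\square$

The factor $\sqrt\kappa$ arises because the phases share $T$ episodes. When each coordinate has its own budget, the adversary can spend it in the one phase where that coordinate matters.

**Theorem 2.** *Let $d$ be finite, let $Q$ be compact, and let $V(z)\ge4\log_2d$ for all $z$. Then*

$$\mathfrak R(Q,V)\ \asymp\ \gamma_\infty(\sqrt VQ)\ \asymp\ \sup_{\boldsymbol\xi}\ \mathbb E\max_{q\in Q}\langle q,\boldsymbol\xi\rangle,$$

*where the supremum is over all joint laws with marginals $\boldsymbol\xi(z)\sim\mathcal N(0,V(z))$. The upper bound on the regret is achieved by Box-REPS.*

*Proof.* Let $Q'=\sqrt VQ$ and $\Gamma=\sup_J\Gamma_J(Q')$, which we may assume positive. Call the last expression $W$. By Proposition 1, it suffices to compare both $\mathfrak R(Q,V)$ and $W$ with $\Gamma$.

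*Upper bounds.* Take the chain (3) for $Q'$ with $J=J_d$. Replace its last box by the smallest box containing $Q'$, whose width is at most $d\operatorname{diam}(Q')$. This adds at most $\operatorname{diam}(Q')$ to the cost, so by (1) the cost is $O(\Gamma)$. Divide the boxes by $\sqrt V$ and apply Lemma 1 with $\varepsilon=0$, which is allowed because $V\ge2^{J_d}$. This gives $\mathfrak R(Q,V)\lesssim\Gamma$.

Next let $\mathbf g=\boldsymbol\xi/\sqrt V$ and $\lambda_j=\sqrt{2\ln k_j}\asymp2^{j/2}$. Decompose $q\in Q'$ along the chain for $Q'$ as in Lemma 1. Then

$$\langle q-\overline q_0,\mathbf g\rangle=\int y\sigma\mathbf g\,d\rho\le\sum_{j\ge1}\lambda_j\operatorname{dist}(q,B_{j-1})+\int(\sigma\mathbf g-\lambda_j)^+d\rho .$$

The last integral does not depend on $q$, and $\mathbb E(\sigma\mathbf g(z)-\lambda_j)^+\le1/k_j$. Hence $W\lesssim\Gamma$.

*Lower bound on the regret.* Fix $J$ and a prior on $Q'$. By symmetry it suffices to bound $\sum_j2^{j/2}a_j^+$. Let $X_z:(0,1)\to\mathbb R$ be the nonincreasing quantile function of coordinate $z$, and let $\mu_z$ be its mean. The minimum of $k$ uniform variables has density at most $k$. Therefore

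$$a_j^+\le\sum_zh_z(1/k_j),\qquad\text{where }h_z(s)=\int_0^s(X_z-\mu_z).\tag{5}$$

Run the tournament with the corresponding prior on $Q$, with all $b_j$ equal to an integer $b\ge\max_zV(z)$. Using auxiliary randomness, write $\sqrt{V(z)}\,\mathbf q_i(z)=X_z(\mathbf s_i(z))$, where the *ranks* $\mathbf s_i(z)$ are uniform on $(0,1)$ and independent over $i$.

Call a survivor at the start of phase $j$ *exceptional* for $z$ if its rank is at most $1/k_{j+1}$. Switch $z$ on in phase $j$ if exactly one survivor is exceptional and no earlier phase began with an exceptional survivor. In that case, make this survivor the patron and use the amplitude $\sqrt{V(z)/(r_jb)}$. Otherwise use amplitude zero. Each $z$ is on in at most one phase, so its budget is respected.

Condition on the tournament results, which are independent of the ranks. The event that $z$ is on in phase $j$ with a given patron is the intersection of two independent events:

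- The patron's rank lies in $E_j=(1/k_{j+2},1/k_{j+1}]$, or in $E_J=(0,1/k_{J+1}]$ if $j=J$.
- No other entrant is exceptional in any phase $j'\ge j$. This has probability at least $1-\sum_{j'\ge0}k_{j'}/k_{j'+1}>1/6$.

Given the second event, the other survivors of phase $j$ have ranks uniform on $(1/k_{j+1},1)$. The conditional mean of their values $X_z(\mathbf s_i(z))$ is thus at most $\mu_z$, and also at most the patron's value. Put $e_j=\sum_z\int_{E_j}(X_z-\mu_z)^+$. Summing over the $k_j$ possible patrons gives $G_j\ge e_j/(6\sqrt{r_jb})$. By Lemma 2,

$$\mathfrak R(Q,V)\ge\frac1{12}\sum_j\sqrt{r_j}\,e_j .$$

By (5), $a_j^+\le\sum_{i\ge j-1}e_i$ for $j\ge1$. Since $X_z$ is nonincreasing, also $a_0^+\le2\sum_ie_i$. Summing a geometric series gives $\sum_j2^{j/2}a_j^+\le5\sum_i2^{i/2}e_i$. Hence $\mathfrak R(Q,V)\gtrsim\Gamma$.

*Lower bound on $W$.* Let $g$ be the nonincreasing quantile function of $\mathcal N(0,1)$, and take $\boldsymbol\xi(z)=\sqrt{V(z)}\,g(\mathbf s_1(z))$. Integration by parts gives

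$$W\ge\mathbb E\langle\mathbf q_1,\boldsymbol\xi\rangle=\sum_z\int_0^1h_z(s)\,|g'(s)|\,ds .$$

Each $h_z$ is concave and vanishes at $0$ and $1$. So $h_z(s)\ge h_z(1/k_j)/4$ for $1/k_j\le s\le3/4$. Consider the intervals $[1/k_j,1/k_{j-1}]$ for $j\ge1$, and $[1/2,3/4]$ for $j=0$. On the $j$-th interval, $g$ drops by at least $c\,2^{j/2}$, because it is strictly decreasing and $g(s)\sim\sqrt{2\ln(1/s)}$ as $s\to0$. With (5), this gives $W\gtrsim\sum_j2^{j/2}a_j^+$. $\square$

We now return to MDPs. Draw a policy $\boldsymbol\pi$ from a prior $\nu$, run it, and let $(\mathbf x_l,\mathbf a_l)$ be its pair in layer $l$. With $\mu=\mathbb Eq^{\boldsymbol\pi}$, define

$$\boldsymbol\imath_l=\log_2\frac{dq^{\boldsymbol\pi}}{d\mu}(\mathbf x_l,\mathbf a_l),\qquad\mathcal I_T=\sup_\nu\sum_{l=0}^{L-1}\mathbb E\sqrt{1+\min\{T,\boldsymbol\imath_l^+\}} .$$

The mean of $\boldsymbol\imath_l$ is the mutual information between the policy and that pair.

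**Corollary 1.** *In every finite episodic MDP with at least two actions per state,*

$$\frac c{\sqrt\kappa}\sqrt T\,\mathcal I_T\le\mathfrak R_T\le C\sqrt T\,\mathcal I_T .$$

*Moreover, let $Q$ be the convex hull of any subset of $\{0,1\}^d$, as in a deterministic MDP, and let $J=\lfloor\log_2T\rfloor$. Then*

$$\gamma_J(Q)\asymp\max_{p\in Q}\sum_z\bar p_z\sqrt{\min\{T,\log_2(1/\bar p_z)\}},\qquad\bar p_z=\min\{p_z,1-p_z\}.$$

*Proof.* Let $\mathbf X,\mathbf X_1,\dots,\mathbf X_k$ be i.i.d. and nonnegative with mean $1$. Then

$$\frac1e\mathbb E[\mathbf X\,\mathbb I\{\mathbf X>k\}]-\frac1k\ \le\ \frac1k\mathbb E\big[\max_i\mathbf X_i-\min_i\mathbf X_i\big]\ \le\ \mathbb E[\mathbf X\,\mathbb I\{\mathbf X>\sqrt k\}]+\frac1{\sqrt k}.\tag{6}$$

For the left side, restrict the maximum to the event that exactly one variable exceeds $k$. Then use Markov's inequality, $(1-1/k)^{k-1}\ge1/e$ and $\mathbb E\min_i\mathbf X_i\le1$. For the right side, use $\max_i\mathbf X_i\le\sqrt k+\sum_i\mathbf X_i\mathbb I\{\mathbf X_i>\sqrt k\}$.

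Apply (6) to $\mathbf X=(dq^{\boldsymbol\pi}/d\mu)(z)$ and integrate against $\mu$:

$$\frac1e\sum_l\mathbb P[\boldsymbol\imath_l>2^j]-\frac L{k_j}\le a_j(\nu)\le\sum_l\mathbb P[\boldsymbol\imath_l>2^{j-1}]+\frac L{\sqrt{k_j}} .$$

Multiplying by $2^{j/2}$ and summing over $j\le J$ gives $\Gamma_J+L\asymp\mathcal I_T$. Two deterministic policies that disagree in every state have occupancy measures at distance $2L$. So $\Gamma_J\ge L/2$ by (1), and Theorem 1 gives the first claim.

For the second claim, the range of a sample is convex in each of its points, so priors on vertices suffice. Such a prior with mean $p$ has

$$a_j=\frac1{k_j}\sum_z\big(1-p_z^{k_j}-(1-p_z)^{k_j}\big)\asymp\sum_z\min\{\bar p_z,1/k_j\}.$$

Summing with weights $2^{j/2}$ gives the formula. $\square$

We call $Q$ *uniformly integrable* if for every $\varepsilon>0$ some box is within distance $\varepsilon$ of all $q\in Q$. For densities on a finite measure space, this is the usual notion.

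**Corollary 2.** *If $Q$ is uniformly integrable, then $\mathfrak R_T(Q)=o(T)$. Otherwise $\inf_T\mathfrak R_T(Q)/T>0$.*

*Proof.* Suppose a box $B$ is within $\varepsilon$ of all of $Q$. Then (4) gives $\Gamma_J\lesssim\varepsilon\sqrt T+\operatorname{width}(B)$, so $\limsup_T\mathfrak R_T/T\lesssim\varepsilon$.

Suppose instead that no such box exists for some $\varepsilon>0$. Proposition 1, with all weight on $j=J$, gives $\sup_\nu a_J(\nu)\ge\varepsilon/3$. Theorem 1 then gives $\mathfrak R_T\gtrsim\varepsilon T$. $\square$

Our last theorem shows that both ends of Theorem 1 occur, even for sets whose quantities $\sup_\nu a_j(\nu)$ have the same order at all relevant scales.

**Theorem 3.** *For every $n\ge1$ there are polytopes $Q^\times$ and $Q^\#$, each with $\log_2\log_2d=n+O(1)$, with the following properties. Both have $\sup_\nu a_j(\nu)\asymp2^{-j/2}$ for $j\le n$, and $\gamma_J\asymp n$ for $J\ge n$. For all $T\ge2^n$,*

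$$\mathfrak R_T(Q^\times)\asymp n\sqrt T,\qquad\mathfrak R_T(Q^\#)\asymp\sqrt{nT}.$$

*Proof.* Let $Q^\times$ be the product over $j=0,\dots,n$ of the simplices on $k_j$ points, scaled by $2^{-j/2}$.

To define $Q^\#$, let $\Omega$ be the field with $N=k_n$ elements, written as bit vectors in a basis over $\mathbb F_2$. For $\theta\in\Omega\setminus\{0\}$, let $h_{j,\theta}(\omega)$ be the first $2^j$ bits of $\theta\omega$. Block $j$ has coordinates $(j,\theta,v)$ with $v\in\{0,1\}^{2^j}$. Let $Q^\#$ be the convex hull of the vectors

$$q_\omega(j,\theta,v)=\frac{2^{-j/2}}{N-1}\,\mathbb I\{h_{j,\theta}(\omega)=v\},\qquad\omega\in\Omega .$$

In both sets, block $i$ contributes at most $2^{-i/2}\min\{1,k_i/k_j\}$ to $a_j$. Hence $a_j\lesssim2^{-j/2}$ for $j\le n$, and $a_j\lesssim k_j^{-1/2}$ for $j>n$. Under the uniform prior on vertices, each coordinate of block $j$ is nonzero with probability $1/k_j$. This prior has $a_j\ge2^{-j/2}/2$ for all $j\le n$. So $\gamma_J\asymp n$ and $\Lambda_J\asymp\sqrt n$. By Theorem 1, both regrets lie between $c\sqrt{nT}$ and $Cn\sqrt T$.

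For $Q^\times$, give all coordinates independent fair signs as losses. In block $j$, a knockout among the coordinates with $2^j$ rounds of $\lfloor T/2^j\rfloor$ episodes finds one with expected total loss at most $-c\sqrt{2^jT}$. Each block therefore contributes $c\sqrt T$ to the regret.

It remains to bound $\mathfrak R_T(Q^\#)$ from above. We treat the elements of $\Omega$ as experts. Up to a term independent of $\omega$, the loss $\langle q_\omega,\ell\rangle$ equals $f(\omega)=\sum_j2^{-j/2}f_j(\omega)$, where

$$f_j(\omega)=\operatorname{avg}_\theta\Big[\ell\big(j,\theta,h_{j,\theta}(\omega)\big)-\operatorname{avg}_v\ell(j,\theta,v)\Big].$$

Clearly $\|f_j\|_\infty\le2$. For uniform $\theta$, any two distinct elements collide under $h_{j,\theta}$ with the same probability, which is at most $1/k_j$. Thus every $w\in\mathbb R^\Omega$ satisfies

$$\operatorname{avg}_\theta\sum_v\Big(w(h_{j,\theta}^{-1}v)-\frac{w(\Omega)}{k_j}\Big)^2\le\|w\|_2^2 .$$

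By Cauchy–Schwarz, $\langle w,f_j\rangle\le\sqrt{k_j}\,\|w\|_2$. That is, $\|f_j\|_2\le\sqrt{k_j}$.

Split the sum defining $f$ at an index $j\le n$. The terms above $j$ have total sup norm at most $5\cdot2^{-j/2}$. The remaining terms have total Euclidean norm at most $3\cdot2^{-j/2}\sqrt{k_j}$. The $k_j$-th largest entry of $|f|$ is therefore at most $8\cdot2^{-j/2}$. Since also $\|f\|_\infty\le7$, the $i$-th largest entry $f_{(i)}$ of $|f|$ satisfies

$$f_{(i)}^2\le C/\ln(ei),\qquad i=1,\dots,N.\tag{7}$$

On the simplex over $\Omega$, use the regularizer $R(p)=-\sum_\omega\int_0^{p_\omega}\ln\ln(e/s)\,ds$. Its Hessian is diagonal with entries $1/(p_\omega\ln(e/p_\omega))$. By Jensen's inequality, its values lie in $[-\ln(2+\ln N),0]$, an interval of length $O(n)$.

For $s\in[0,1]$ we have $s\ln(e/s)\le2\ln(ei)(s+i^{-2})$. So (7) implies $\sum_\omega p_\omega\ln(e/p_\omega)f(\omega)^2\lesssim1$, and Cauchy–Schwarz gives $\langle w,f\rangle^2\lesssim w^\top\nabla^2R(p)\,w$. Thus $R$ is $c$-strongly convex in the norm $w\mapsto\sup\{\langle w,f\rangle:f\text{ satisfies (7)}\}$, and the losses are $1$-Lipschitz in this norm. Under these conditions, Follow-the-Regularized-Leader has regret $O(\sqrt{T(\max R-\min R)})$ [16, Theorem 2.11]. This is $O(\sqrt{nT})$. $\square$

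The same gap occurs in the MDPs of Corollary 1. Let the root action $\omega$ lead to state $z$ with probability $q_\omega(z)/\|q_\omega\|$. Keep that state for $L-1=2^n$ layers, each with two actions that have the same effect. Policies that always take the first of the two actions show that $\mathcal I_T\gtrsim Ln$ for $T\ge2^n$.

For the upper bound, run a two-expert algorithm in every non-root state, at a total cost of $O(L\sqrt T)$. The resulting losses of the root actions, centered and divided by $L$, still satisfy (7). Hence $\mathfrak R_T\lesssim L\sqrt{nT}$.

## 5 Conclusions and future work

**Comparison with previous results.** Let $I_l=\mathbb E\boldsymbol\imath_l$. Since $\mathbb E\boldsymbol\imath_l^+\le I_l+1$, Jensen's inequality and Corollary 1 give

$$\mathfrak R_T\lesssim\sup_\nu\sum_l\sqrt{T(1+I_l)}\lesssim L\sqrt{T\log(|\mathcal X||\mathcal A|/L)} .$$

The last expression is the rate of Zimin and Neu [20]. Bounds of this type for combinatorial sets appear in [1, 10]. The middle expression is a channel capacity bound, related to the notion of empowerment [8]. The closest earlier result we know is by Eldowa et al. [5], who bound the full-information regret over a set of distributions by its information radius.

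Both bounds can be polynomially loose. Suppose that an episode enters a fully controlled binary tree with probability $L^{-1/2}$, and otherwise follows a single path with two actions per state. The counting bound has order $L^{3/2}\sqrt T$, and the capacity bound has order $L^{5/4}\sqrt T$. Applying Jensen's inequality separately on the two branches gives $\mathcal I_T\lesssim L$. The minimax regret therefore has order $L\sqrt T$.

Square roots of log-likelihood ratios have appeared before in quantile regret on the full simplex [12] and in repeated games with large state sets [15]. Worst-case couplings with fixed marginals go back to Meilijson and Nádas [11]. Block et al. [2] study majorizing measures for general sequential complexities. Their functionals are defined on trees, whereas ours depends only on the decision set and $J$.

**Lower bounds.** Run only the first phase of a tournament with $k_j$ entrants, using $b_j=\lfloor T/r_j\rfloor$ and keeping the same patrons for all $T$ episodes. Given the entrants, the losses are i.i.d., and they force regret $c\sqrt{2^jT}\,a_j(\nu)$ against the best decision in hindsight. As in the proof of Theorem 1, only $O(\kappa)$ scales matter. So for every $Q$, adversarial losses force at most $O(\kappa)$ times the regret that i.i.d. losses can.

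On infinite spaces, every exponent between $1/2$ and $1$ occurs. Let the action be a point on the circle, and add noise $\boldsymbol\zeta$ with density $p$. Let the loss be any measurable function of the result with values in $[-1,1]$. Suppose that $\mathbb P[\log_2p(\boldsymbol\zeta)>s]=\Theta(s^{-\alpha})$ with $0<\alpha<1/2$. Applying (4) to the box of densities in $[0,\sqrt{k_j}]$ gives $a_j=O(2^{-\alpha j})$. By (6), the uniform distribution on actions attains this order for large $j$. Inequality (4) holds for that distribution too, so by Proposition 1 finitely supported priors lose at most a factor $3$. Theorem 1 then gives $\mathfrak R_T=\Theta(T^{1-\alpha})$.

**O-REPS vs. Box-REPS.** Both algorithms alternate a multiplicative update with a relative entropy projection. The factor $1-\eta\sigma\ell_t$ comes from the Prod algorithm [3], and keeping several learning rates for each coordinate follows [4, 9]. The new ingredient is the chain of boxes, which fits these rates to the dynamics.

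For deterministic MDPs, the formula for $a_j$ in the proof of Corollary 1 is concave in $p$. The chain can then be found by concave maximization over flows. For general stochastic transitions, we do not give an efficient way to compute it. We also do not have an explicit formula for the fixed-horizon regret that is accurate to a constant factor. Theorem 3 shows that such a formula would have to distinguish $Q^\times$ from $Q^\#$.
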